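\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ourparagraph}[1]{{\smallskip\noindent{\bf #1.}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\DO}{D_O}
\newcommand{\xA}{\mathbf{x}_{\mathbb{A}}}
\newcommand{\xT}{\mathbf{x}_{\mathbb{T}}}
\newcommand{\XA}{X_{\mathbb{A}}}
\newcommand{\XT}{X_{\mathbb{T}}}
\newcommand{\XS}{X_{\mathbb{S}}}
\newcommand{\awae}[1]{\mathsf{awae}_{\alpha,g}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\Price}{Price}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{method}{Method}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf The Price of Closeness: Reversible Output Randomisation\\ for Secure Multi-Party Computations}

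\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The public output of a secure multi-party computation can be randomised, within a distortion bound, so that it says less about the private inputs.
Ah-Fat and Huth call such a randomisation \emph{close} if the exact output can be recovered from the released value and the secret randomness.
We ask how much privacy this requirement costs.
We convert any randomisation of distortion $\Delta$ into a close one of distortion $\Delta'$ at a loss of at most $\log k$ bits, where $k$ is the largest number of points in a ball of radius $\Delta$ that are pairwise more than $\Delta'$ apart.
One conversion serves all priors, gain functions and R\'enyi orders, and for every norm the bound is exact in the worst case over output sets.
For integer outputs, the price tends to one bit at equal distortion and vanishes exactly when $\Delta'\ge2\Delta$.
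For outputs in $\Z^d$ with Euclidean distortion, there is a threshold at $\Delta'/\Delta=\sqrt2$: the price is linear in $d$ below it and bounded above it.
Additive noise, even when optimised, can lose a number of bits linear in $d$ at every fixed ratio.
\end{abstract}

\section{Introduction}
Consider parties who evaluate a public function $f$ on their private inputs. A protocol for Secure Multi-party Computation (SMC) hides everything except the output $o$, but $o$ itself may reveal a great deal. Ah-Fat and Huth \cite{AH18} therefore propose to release an \emph{approximation} $o'=h(o,\varphi)$, where $\varphi$ is a secret random \emph{virtual input} and $o'$ must stay within a distance $\Delta$ of $o$. They measure the remaining privacy by $(\alpha,g)$-entropies, a family that contains Shannon entropy, R\'enyi entropies and $g$-entropies.

Their paper introduces three nested classes of approximations. In the largest, $h$ is arbitrary. An approximation is \emph{close} if $h(\cdot,\varphi)$ is injective for each $\varphi$, and \emph{additive} if $h(o,\varphi)=o+\varphi$. They bound the privacy gain of close approximations and then optimise over additive ones.

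Closeness has a practical meaning. The virtual input can be drawn and placed in escrow before the inputs exist, and an auditor who later obtains it can read the exact result from the published one. Rounding cannot be undone in this way. On the other hand, rounding protects inputs by merging many outputs into one, which an injection can never do. This suggests the question that we study:
\begin{quote}
How much privacy is lost by insisting that an approximation be close, and how much extra distortion buys that privacy back?
\end{quote}
We compare the best approximation of distortion $\Delta$ with the best close approximation of distortion $\Delta'=r\Delta$, and call the worst-case difference in entropy the \emph{price of closeness}. Our contributions are the following.
\begin{enumerate}
\item In every metric space of outputs, the price is at most the logarithm of a packing number (Theorem~\ref{thm:main}). The proof is an explicit conversion that needs no knowledge of the priors, of the attackers or of the entropy in use.
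\item For every norm on $\R^d$, every $r$ and every order $\alpha$, this bound is the exact supremum of the price over output sets in $\R^d$ (Theorem~\ref{thm:exact}).
\item For outputs in $\Z$, the setting of \cite{AH18}, the price tends to one bit at $r=1$ and is zero exactly when $r\ge2$. For min-entropy we determine it within a factor of two in between (Theorem~\ref{thm:line}).
\item For vector-valued outputs, which \cite{AH18} leaves to future work, the price drops from linear in the dimension to bounded. This happens at $r=\sqrt2$ in Euclidean $\Z^d$, and at the Johnson bound for bit strings (Theorems~\ref{thm:lattice} and~\ref{thm:cube}).
\item Additive approximations have no such threshold. In Euclidean $\Z^d$, their price for min-entropy tends to $d\log(1+1/r)$ (Theorem~\ref{thm:additive}).
\end{enumerate}
For instance, take $100$ integer outputs and allow $50\%$ more Euclidean distortion. The best additive noise can then fall more than $73$ bits short of an unrestricted approximation. The best close approximation never falls more than $3$ bits short. Figure~\ref{fig:summary} summarises the Euclidean case.

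\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $r<\sqrt2$ & $r=\sqrt2$ & $\sqrt2<r<\sqrt3$ & $\sqrt3\le r<2$ & $r\ge2$\\ \hline
close & $\Theta(d)$ & $\le\log(d+1)$ & $\Theta(1)$ & $1-o(1)$ & $0$\\ \hline
additive & \multicolumn{5}{c|}{$d\log(1+1/r)$}\\ \hline
\end{tabular}
\caption{Price in bits in Euclidean $\Z^d$, for fixed $r$, as $\Delta\to\infty$ and then $d\to\infty$. The first row holds for every order $\alpha$, the second for $\alpha=\infty$.}
\label{fig:summary}
\end{figure}

\ourparagraph{Outline of Paper} Section~\ref{sec:related} reviews related work and Section~\ref{sec:background} recalls the model. The price of closeness is defined in Section~\ref{sec:price}. Section~\ref{sec:convert} presents the conversion and Section~\ref{sec:optimal} proves its optimality. Integer and vector-valued outputs are treated in Sections~\ref{sec:line} and~\ref{sec:vector}. Section~\ref{sec:discussion} lists what remains open and Section~\ref{sec:conclusion} concludes.

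\section{Related Works}
\label{sec:related}

\paragraph{Output randomisation in SMC}
The model and the three classes of approximations come from \cite{AH18}. Theorem~2 of that paper bounds the gain of a close approximation by the R\'enyi entropy of its virtual input. Its authors later studied more general randomisations under a distortion bound and found optimal ones for sparse functions \cite{AH20}. We know of no earlier comparison between the optimal close approximation and the optimal unrestricted one.

\paragraph{Leakage under distortion constraints}
Liao et al.\ \cite{LKSC} solve the trade-off between maximal $\alpha$-leakage and a hard distortion bound, and Khouzani and Malacaria \cite{KM} design channels that are optimal for many entropies at once. These works do not require reversibility. P\"a\"akk\"onen \cite{Paa} shows that uniform noise minimises maximal leakage among scalar additive noises under a moment budget. Like that work, our Theorem~\ref{thm:additive} argues with the level sets of the noise. Our Lemma~\ref{lem:dom} adapts to $(\alpha,g)$-entropies the known fact that the sum of the column maxima of a channel controls its $g$-leakages and $\alpha$-leakages \cite{ACPS,LKSC}.

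\paragraph{Distribution-preserving randomisation}
The ideas nearest to our construction come from channels that preserve a given distribution. These appear in invariant post-randomisation of microdata \cite{PRAM}, in distribution-preserving quantisation \cite{LKK} and in the rate-distortion-perception trade-off \cite{BM}. A standard device there is to follow a channel by a sample from its posterior. The case $r\ge2$ of Theorem~\ref{thm:main} is this device combined with Birkhoff's theorem.

For $r<2$, one could first cut each ball into pieces of diameter $\Delta'$ and resample within a piece. This bounds the loss by the logarithm of the number of pieces, but a Euclidean ball needs at least $(2/r)^d$ of them. Theorem~\ref{thm:main} replaces this covering number by a packing number, which is never larger and is bounded independently of $d$ once $r>\sqrt2$.

\paragraph{Packings and codes}
We use the bounds of Rankin \cite{Ran} and of Kabatiansky and Levenshtein \cite{KL} on spherical codes, and that of Johnson \cite{Joh} on binary codes. The exponent in our Euclidean lower bound is that of the Chabauty--Shannon--Wyner bound (see \cite{CS}). It is also the distribution-preserving rate-distortion function of a Gaussian source \cite{LKK}. In Lemma~\ref{lem:fill}, the construction is a form of progressive filling from max-min fair allocation \cite{BG}, and the analysis resembles the greedy proof of the Caro--Wei bound on independent sets.

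\section{Background and Notations}
\label{sec:background}

We follow \cite{AH18}, except that outputs may lie in any metric space $(\cO,\dist)$.

\ourparagraph{Notations}
Logarithms are in base $2$. For a non-negative vector $W$ and $\alpha>0$, we write $\norm{W}_\alpha=(\sum_wW(w)^\alpha)^{1/\alpha}$. The Euclidean norm of $x$ is $|x|$. A \emph{channel} on a finite set $S$ assigns to each $o$ in $S$ a finitely supported distribution $M(\cdot\mid o)$ on $\cO$.

\ourparagraph{Approximations}
The parties are divided into attackers, targets and spectators. Their inputs $\XA$, $\XT$ and $\XS$ are independent and range over finite domains, which may be encoded by integers. The output $O=f(\XA,\XT,\XS)$ lies in the finite range $\DO\subseteq\cO$ of $f$. An \emph{approximation} releases $O'=h(O,\Phi)$ in $\cO$, where the virtual input $\Phi$ is finitely supported and independent of the inputs. It is \emph{close} if each $h(\cdot,\varphi)\colon\cO\to\cO$ is injective. For $\cO=\Z^d$, it is \emph{additive} if $h(o,\varphi)=o+\varphi$.

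An approximation defines the channel $M(y\mid o)=\Pr[h(o,\Phi)=y]$ on $\DO$. Its \emph{distortion} is the largest $\dist(o,y)$ with $o$ in $\DO$ and $M(y\mid o)>0$.

\ourparagraph{$(\alpha,g)$-entropy}
A gain function gives a reward $g(w,\xT)$ in $[0,1]$ to each of finitely many guesses $w$. We assume that $\sum_wg(w,\xT)>0$ for all $\xT$, and call $g$ \emph{unitary} if all these sums equal $1$. For a fixed attackers' input $\xA$, put
\[
J(w,o)=\sum_{\xT}p(\xT)\,p(o\mid\xT,\xA)\,g(w,\xT),\qquad
W^M_y(w)=\sum_oJ(w,o)\,M(y\mid o).
\]
For $0<\alpha\ne1$, the privacy left to the targets is the conditional $(\alpha,g)$-entropy
\begin{equation}
\label{eq:awae}
\awae{M}(\xA)=\frac{\alpha}{1-\alpha}\log\sum_y\norm{W^M_y}_\alpha .
\end{equation}
The orders $\alpha=\infty$ and $\alpha=1$ are defined as limits, and $g$ is always taken to be unitary when $\alpha=1$. For the identity gain function, (\ref{eq:awae}) is Arimoto's conditional entropy $\HH_\alpha(\XT\mid O',\xA)$, which is non-increasing in $\alpha$ \cite[Proposition~1]{SV}.

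\section{The Price of Closeness}
\label{sec:price}

An \emph{instance} $I$ consists of a function with outputs in $\cO$, a division of the parties, the distributions of their inputs and a gain function. As in \cite{AH18}, the objective is the average of (\ref{eq:awae}) over $\xA$.

\begin{definition}
Let $\omega^{\rm all}_\alpha(I,\Delta)$ be the supremum of $\sum_{\xA}p(\xA)\,\awae{M}(\xA)$ over the approximations of distortion at most $\Delta$. Define $\omega^{\rm close}_\alpha$ and $\omega^{\rm add}_\alpha$ likewise for close and for additive approximations. For $\Delta,\Delta'>0$, the \emph{price of closeness} is
\[
\Price_\alpha(\cO;\Delta,\Delta')=\sup_I\ \bigl(\omega^{\rm all}_\alpha(I,\Delta)-\omega^{\rm close}_\alpha(I,\Delta')\bigr).
\]
Replacing $\omega^{\rm close}_\alpha$ by $\omega^{\rm add}_\alpha$ defines $\Price^{\rm add}_\alpha$. Throughout, $r=\Delta'/\Delta$.
\end{definition}

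Constant functions show that both prices are non-negative. We need two tools. The first expresses closeness as a capacity constraint on each released value.

\begin{lemma}
\label{lem:birk}
A channel $C$ on $\DO$ is the channel of a close approximation if and only if $\sum_{o\in\DO}C(z\mid o)\le1$ for all $z$ in $\cO$.
\end{lemma}

\begin{proof}
An injection sends at most one $o$ to $z$, so the condition is necessary. Conversely, let $E$ be a finite set containing $\DO$ and the outputs of $C$, and let $c(z)\le1$ be the column sums. For each element of $E\setminus\DO$, add to $C$ the row $z\mapsto(1-c(z))/|E\setminus\DO|$. We get a doubly stochastic matrix on $E$. By Birkhoff's theorem \cite{Bir}, it is a convex combination of permutation matrices. Let $\Phi$ select one of these permutations according to its weight, and extend each of them by the identity outside $E$.
\end{proof}

In particular, suppose that $O$ is uniform on a set $A$, possibly after conditioning on the targets' input. Under the same conditioning, every close approximation satisfies
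\begin{equation}
\label{eq:spread}
\Pr[O'\in E]\le|E|/|A|\qquad\text{for every finite }E\subseteq\cO .
\end{equation}

The second tool bounds the loss incurred when we first sample $y$ from $M$ and then look at the exact output again to choose the released value.

\begin{lemma}
\label{lem:dom}
Let $M$ be a channel on $\DO$ and let $S_y=\{o\mid M(y\mid o)>0\}$. For each output $y$ of $M$, let $C_y$ be a channel on $S_y$ with $\sum_z\max_{o\in S_y}C_y(z\mid o)\le t$. Let $C(z\mid o)=\sum_yM(y\mid o)\,C_y(z\mid o)$. Then, for all priors, all $g$, all $\xA$ and all $\alpha$ in $(0,\infty]$:
\[
\awae{C}(\xA)\ge\awae{M}(\xA)-\log t .
\]
\end{lemma}

\begin{proof}
By taking limits, it suffices to treat finite $\alpha\ne1$. Put $W_{y,z}(w)=\sum_oJ(w,o)M(y\mid o)C_y(z\mid o)$, so that $W^C_z=\sum_yW_{y,z}$ and $W^M_y=\sum_zW_{y,z}$.

Fix $y$. Write $W=W^M_y$, $K(z)=\max_{o\in S_y}C_y(z\mid o)$ and $\sigma=\sum_zK(z)\le t$. Then $W_{y,z}\le K(z)W$ coordinatewise, so we may ignore the $w$ with $W(w)=0$ and the $z$ with $K(z)=0$. The numbers $b_z=\sum_wW(w)^{\alpha-1}W_{y,z}(w)$ sum to $\norm{W}_\alpha^\alpha$.

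\ourparagraph{Case $\alpha>1$}
We have $W_{y,z}(w)^\alpha\le(K(z)W(w))^{\alpha-1}W_{y,z}(w)$. Together with Jensen's inequality for the weights $K(z)/\sigma$, this gives
\begin{equation}
\label{eq:chain}
\sum_z\norm{W_{y,z}}_\alpha
\le\sum_zK(z)\Bigl(\frac{b_z}{K(z)}\Bigr)^{1/\alpha}
\le\sigma^{1-1/\alpha}\norm{W}_\alpha
\le t^{1-1/\alpha}\norm{W}_\alpha .
\end{equation}
We sum over $y$ and use the triangle inequality to get $\sum_z\norm{W^C_z}_\alpha\le t^{1-1/\alpha}\sum_y\norm{W^M_y}_\alpha$. Taking logarithms and multiplying by $\alpha/(1-\alpha)<0$ proves the claim.

\ourparagraph{Case $\alpha<1$}
Now $\alpha-1$ and $1-1/\alpha$ are negative and $x\mapsto x^{1/\alpha}$ is convex, so all three inequalities in (\ref{eq:chain}) are reversed. The triangle inequality is also reversed on non-negative vectors. Since $\alpha/(1-\alpha)>0$, the conclusion is the same.
\end{proof}

\section{Making an Approximation Close}
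\label{sec:convert}

Our plan is to shuffle, among themselves, the outputs that a given approximation would have merged. Some of them may be too far apart to be exchanged. The next lemma finds a shuffle that uses only the permitted pairs and is still not very informative.

\begin{lemma}
\label{lem:fill}
Let $\sim$ be a reflexive and symmetric relation on a finite set $S$, and let $u\colon S\to\R_{>0}$. Suppose that every set of pairwise unrelated elements has size at most $k$. Then there are levels $a\colon S\to\R_{>0}$ such that
\begin{align}
\sum_{z\sim x}u(z)\min\{a(x),a(z)\}&=1\qquad\text{for all }x\in S,\label{eq:rows}\\
\sum_{z\in S}u(z)\,a(z)&\le k.\label{eq:total}
\end{align}
\end{lemma}

\begin{proof}
We raise a common level $\lambda$ from $0$ and freeze the elements one at a time. Let $F$ be the set of elements frozen so far. For $x$ outside $F$, put
\[
\sigma_x(\lambda)=\sum_{z\sim x,\ z\in F}u(z)\,a(z)+\lambda\sum_{z\sim x,\ z\notin F}u(z).
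\]
This affine function has positive slope, because $x\sim x$. Raise $\lambda$, possibly by zero, until some $\sigma_x(\lambda)$ equals $1$. Freeze one such $x$ and set $a(x)=\lambda$. This does not change the current values of the other functions, which are at most $1$, so we can continue until $F=S$. The elements frozen before $x$ have level at most $a(x)$, and those frozen after $x$ have level at least $a(x)$. Hence the equation $\sigma_x(a(x))=1$, which held when $x$ was frozen, is (\ref{eq:rows}).

For (\ref{eq:total}), choose $x_1$ of largest level and let $S_1$ be the set of elements related to $x_1$. Remove $S_1$, choose $x_2$ of largest level among the remaining elements, let $S_2$ be the set of remaining elements related to $x_2$, and so on. The sets $S_i$ partition $S$. The $x_i$ are pairwise unrelated, so there are at most $k$ sets. Every $z$ in $S_i$ has $z\sim x_i$ and $a(z)\le a(x_i)$. Therefore (\ref{eq:rows}) gives
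\[
\sum_{z\in S_i}u(z)\,a(z)=\sum_{z\in S_i}u(z)\min\{a(x_i),a(z)\}\le1 .
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{definition}
Let $\pack(\cO;\Delta,\Delta')$ be the supremum of the sizes of the subsets of $\cO$ that lie within distance $\Delta$ of a single point of $\cO$ and whose elements are pairwise more than $\Delta'$ apart.
\end{definition}

\begin{method}
\label{met:convert}
We are given the channel $M$ of an approximation and a bound $\Delta'$.
\begin{enumerate}
\item For each output $y$ of $M$, apply Lemma~\ref{lem:fill} to $S_y=\{o\mid M(y\mid o)>0\}$, with the weights $u(o)=M(y\mid o)$ and the relation $\dist(o,z)\le\Delta'$. Call the resulting levels $a_y$.
\item For $o$ and $z$ in $\DO$ with $\dist(o,z)\le\Delta'$, set
\begin{equation}
\label{eq:C}
C(z\mid o)=\sum_{y\,:\,o,z\in S_y}M(y\mid o)\,M(y\mid z)\,\min\{a_y(o),a_y(z)\},
\end{equation}
and set $C(z\mid o)=0$ otherwise.
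\item Write $C$ as a mixture of permutations of $\DO$, and let the virtual input select one of them.
\end{enumerate}
\end{method}

The last step can be carried out by repeated bipartite matching. The whole method therefore takes a number of arithmetic operations polynomial in the size of the table $M$.

\begin{theorem}
\label{thm:main}
If $M$ has distortion at most $\Delta$, then Method~\ref{met:convert} yields a close approximation of distortion at most $\Delta'$. For every division of the parties, all priors, all $g$, all $\xA$ and all $\alpha$ in $(0,\infty]$, it satisfies
\[
\awae{C}(\xA)\ge\awae{M}(\xA)-\log\pack(\cO;\Delta,\Delta').
\]
In particular, $\Price_\alpha(\cO;\Delta,\Delta')\le\log\pack(\cO;\Delta,\Delta')$.
\end{theorem}

\begin{proof}
For $o$ and $z$ in $S_y$ with $\dist(o,z)\le\Delta'$, let $C_y(z\mid o)=M(y\mid z)\min\{a_y(o),a_y(z)\}$, and let $C_y(z\mid o)=0$ otherwise. By (\ref{eq:rows}), $C_y$ is a channel on $S_y$. Hence $C(z\mid o)=\sum_yM(y\mid o)C_y(z\mid o)$ is a channel, and its distortion is at most $\Delta'$. Expression (\ref{eq:C}) is symmetric in $o$ and $z$, so $C$ is doubly stochastic on $\DO$. As in Lemma~\ref{lem:birk}, step~3 is therefore possible and gives a close approximation.

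The set $S_y$ lies within distance $\Delta$ of $y$. So (\ref{eq:total}) gives
\[
\sum_z\max_{o\in S_y}C_y(z\mid o)\le\sum_{z\in S_y}M(y\mid z)\,a_y(z)\le\pack(\cO;\Delta,\Delta'),
\]
and Lemma~\ref{lem:dom} applies.
\end{proof}

A ball of radius $\Delta$ has diameter at most $2\Delta$, which gives the following.

\begin{corollary}
\label{cor:double}
If $\Delta'\ge2\Delta$, then $\Price_\alpha(\cO;\Delta,\Delta')=0$ for all $\cO$ and $\alpha$.
\end{corollary}

\begin{example}
Let $\DO=\{-1,0,1\}$ and $\Delta=\Delta'=1$, and let $M$ always release $0$. The point $0$ freezes at level $1/3$, and the points $\pm1$ then freeze at level $2/3$. We obtain
\[
C=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.
\]
Here the virtual input chooses uniformly between doing nothing, exchanging $-1$ with $0$, and exchanging $0$ with $1$. The levels sum to $5/3$, so no $(\alpha,g)$-entropy drops by more than $\log(5/3)\approx0.74$ bits.
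\end{example}

\section{Optimality of the Packing Bound}
\label{sec:optimal}

Our lower bounds use \emph{simple} instances. In these, the attackers have only one possible input, $g$ is the identity gain function and $\XT$ is uniform. We will exhibit an approximation that hides $\XT$ completely, and show that every close approximation confines $\XT$ to a short list. The next lemma turns this into a bound on the price, through a Fano-type inequality of the kind studied in \cite{SV}.

\begin{lemma}
\label{lem:list}
Consider a simple instance in which $\XT$ takes $N$ values. Suppose that:
\begin{enumerate}
\item some approximation of distortion at most $\Delta$ has an output independent of $\XT$;
\item there are lists $\Lambda_z$, for $z$ in $\cO$, each of size at most $L$, such that every close approximation of distortion at most $\Delta'$ satisfies $\Pr[\XT\notin\Lambda_{O'}]\le\varepsilon$.
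\end{enumerate}
Then, for $0<\beta<1$ and all $\alpha\ge\beta$:
\[
\Price_\alpha(\cO;\Delta,\Delta')\ge-\frac1{1-\beta}\log\Bigl((L/N)^{1-\beta}+\varepsilon^\beta\Bigr).
\]
\end{lemma}

\begin{proof}
The first approximation leaves entropy $\log N$ at every order. Consider a close approximation of distortion at most $\Delta'$. Let $W_z(w)=\Pr[\XT=w,O'=z]$, and let $p_z$ and $q_z$ be the masses of $W_z$ inside and outside $\Lambda_z$. By concavity of $x\mapsto x^\beta$, we have $\norm{W_z}_\beta^\beta\le L^{1-\beta}p_z^\beta+N^{1-\beta}q_z^\beta$. Minkowski's inequality with exponent $1/\beta$ then gives
\[
\Bigl(\sum_z\norm{W_z}_\beta\Bigr)^\beta
\le L^{1-\beta}\Bigl(\sum_zp_z\Bigr)^\beta+N^{1-\beta}\Bigl(\sum_zq_z\Bigr)^\beta
\le L^{1-\beta}+N^{1-\beta}\varepsilon^\beta .
\]
The logarithm of the left-hand side is $(1-\beta)\HH_\beta(\XT\mid O')$, and $\HH_\alpha\le\HH_\beta$.
\end{proof}

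\begin{theorem}
\label{thm:exact}
Fix a norm on $\R^d$. Let $\kappa(r)$ be the largest number of points of its closed unit ball that are pairwise more than $r$ apart. For all $\Delta,\Delta'>0$ and all $\alpha$ in $(0,\infty]$:
\[
\sup_{\cO\subseteq\R^d}\Price_\alpha(\cO;\Delta,\Delta')=\log\kappa(\Delta'/\Delta).
\]
The supremum is unchanged if $\cO$ is required to be finite.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, take $k=\kappa(r)$ points that are pairwise more than $\Delta'$ apart in the ball of radius $\Delta$ about $0$. Near the $i$-th point, choose a set $A_i$ of $m$ non-zero points of the ball. The inequalities are strict, so we can arrange that points of different sets are still more than $\Delta'$ apart. Let $\cO=\{0\}\cup A_1\cup\dots\cup A_k$.

A target holds a uniform $i$ in $\{1,\dots,k\}$, a spectator holds a uniform $j$ in $\{1,\dots,m\}$, and $f$ returns the $j$-th point of $A_i$. Always releasing $0$ has distortion at most $\Delta$. An approximation of distortion at most $\Delta'$ releases either $0$ or a point of the correct set $A_i$. If it is close, it releases $0$ with probability at most $1/(km)$, by (\ref{eq:spread}). We apply Lemma~\ref{lem:list} with $N=k$, $L=1$ and $\varepsilon=1/(km)$, and let $m\to\infty$.
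\end{proof}

For the Euclidean norm, $\kappa(1)$ is the strict kissing number: the largest number of unit balls that touch a central one without touching each other. At equal distortion, the worst-case price in dimensions $1$, $2$ and $3$ is thus $\log2$, $\log5$ and $\log12$.

The output set in this proof has few spare values. We now turn to full lattices and cubes, where a close approximation may also release the many values that $f$ never takes.

\section{Integer Outputs}
\label{sec:line}

\begin{theorem}
\label{thm:line}
Let $\Delta\le\Delta'\le2\Delta$ be positive integers and let $\alpha$ be in $(0,\infty]$.
\begin{enumerate}
\item $\Price_\alpha(\Z;\Delta,\Delta')\le\log(3-r)$.
\item If $r<2$, then $\Price_\alpha(\Z;\Delta,\Delta')>0$ and $\Price_\infty(\Z;\Delta,\Delta')\ge\log(2-r/2)\ge\frac12\log(3-r)$.
\item $\Price_\alpha(\Z;\Delta,\Delta)\to1$ as $\Delta\to\infty$.
\end{enumerate}
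\end{theorem}

\begin{proof}
All intervals below are intervals of integers.

\ourparagraph{Item 1}
Let $M$ have distortion at most $\Delta$, and let $U$ be the channel that adds uniform noise from $[-\Delta,\Delta]$. Put $e=\Delta'-\Delta$, $\theta=e/\Delta=r-1$ and $M'=\theta M+(1-\theta)U$. Let $c(y)=\sum_oM'(y\mid o)$. At most $|Y|+2\Delta$ outputs can reach an interval $Y$ under $M$, and the column sums of $U$ are at most $1$. Hence
\[
\sum_{y\in Y}c(y)\le\theta(|Y|+2\Delta)+(1-\theta)|Y|=|Y|+2e .
\]
It follows that $\sum_{y\in Y}c(y)\le|Y+[-e,e]|$ for every finite set $Y$. Indeed, split $Y+[-e,e]$ into maximal intervals, shorten each by $e$ at both ends, and apply the previous bound to the shortened intervals, which cover $Y$.

This is Hall's condition for shipping the supplies $c(y)$, over distances at most $e$, to sites of capacity $1$. By the max-flow min-cut theorem, there is a channel $R$ of distortion at most $e$ with $\sum_yc(y)R(z\mid y)\le1$ for all $z$. We set $R(y\mid y)=1$ where $c(y)=0$. Let $C$ be $M'$ followed by $R$. It has distortion at most $\Delta'$ and is close by Lemma~\ref{lem:birk}. It has the form required in Lemma~\ref{lem:dom}, with
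\[
C_y(z\mid o)=\theta R(z\mid y)+(1-\theta)\sum_{y'}U(y'\mid o)R(z\mid y').
\]
For $o$ in $S_y$, the term $U(y'\mid o)$ is at most $1/(2\Delta+1)$ and vanishes unless $|y'-y|\le2\Delta$. So we may take $t=\theta+(1-\theta)\frac{4\Delta+1}{2\Delta+1}\le3-r$.

\ourparagraph{Item 2}
A target holds a uniform bit $b$, a spectator holds a uniform $x$ in $A=[-2\Delta,2\Delta]\setminus\{0\}$, and $f=b\cdot x$. With $\Phi$ uniform on $A$, let
\begin{equation}
\label{eq:half}
h(o,\varphi)=\lfloor o/2\rfloor\quad\text{if }o\ne0,\qquad h(0,\varphi)=\lfloor\varphi/2\rfloor .
\end{equation}
This approximation has distortion at most $\Delta$ and its output is independent of $b$. It leaves one bit of entropy at every order.

Now take a close approximation of distortion at most $\Delta'$. Each injection that it uses sends $0$ into $[-\Delta',\Delta']$, and so sends at most $2\Delta'$ of the $4\Delta$ points of $A$ there. The event $|O'|>\Delta'$ therefore has probability at least $q=(1-r/2)/2$, and it implies $b=1$. Guessing $b=1$ on this event and $b=0$ otherwise succeeds with probability at least $1/2+q$. So the min-entropy is smaller than $1$ by at least $\log(1+2q)=\log(2-r/2)$. Moreover, $(1+2q)^2\ge1+4q=3-r$.

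For $\beta<1$, the same event shows that the sum in (\ref{eq:awae}) is at most $q+(1-q)2^{1/\beta-1}<2^{1/\beta-1}$. Thus $\HH_\beta(b\mid O')$ is bounded away from $1$, and so is $\HH_\alpha(b\mid O')$ for all $\alpha\ge\beta$.

\ourparagraph{Item 3}
Fix integers $m,Q\ge2$ and let $\Delta\ge Q^m$. A target holds a uniform pair $(b,j)$ in $\{-1,1\}\times[1,m]$, a spectator holds a uniform $x$ in $[0,Q^m-1]$, and
\[
f=b\cdot\bigl(\Delta-(x\bmod Q^j)\bigr).
\]
Always releasing $0$ has distortion at most $\Delta$.

Take a close approximation of distortion at most $\Delta$, and condition on $(b,j)$. The distortion bound gives $b\cdot O'>-Q^j$. Since $O$ is uniform on $Q^j$ values, (\ref{eq:spread}) gives $\Pr[|O'|\le Q^{j-1}]\le3/Q$. Outside this event, either $O'$ has the sign of $b$, or $Q^{j-1}<|O'|<Q^j$. For a given $O'$, at most $m$ pairs $(b,j)$ satisfy the first condition, and at most one further pair satisfies the second.

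Lemma~\ref{lem:list} thus applies with $N=2m$, $L=m+1$ and $\varepsilon=3/Q$. Letting $\Delta\to\infty$ and then $Q\to\infty$, we see that the lower limit of the price is at least $\log\frac{2m}{m+1}$. We let $m\to\infty$ and use item~1 for the upper bound.
\end{proof}

\section{Vector-Valued Outputs}
\label{sec:vector}

\subsection{Euclidean Distortion}

Give $\Z^d$ the Euclidean distance and let $B_\Delta=\{x\in\Z^d\mid|x|\le\Delta\}$. Let $v_d$ be the volume of the unit ball. For fixed $d$, a ball of radius $\rho$ contains $(1+o(1))v_d\rho^d$ lattice points as $\rho\to\infty$, uniformly in its centre. We study
\[
P_\alpha(d,r)=\liminf_{\Delta\to\infty}\Price_\alpha(\Z^d;\Delta,r\Delta).
\]
The upper bounds in the next theorem also hold for each individual $\Delta$.

\begin{theorem}
\label{thm:lattice}
Fix $\alpha$ in $(0,\infty]$ and $r>0$.
\begin{enumerate}
\item If $r>\sqrt2$, then $P_\alpha(d,r)\le\log\frac{r^2}{r^2-2}$ for all $d$. Moreover, $P_\alpha(d,\sqrt2)\le\log(d+1)$.
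\item If $r<2$, then $\liminf_{d\to\infty}P_\alpha(d,r)\ge1$. If $\sqrt3\le r<2$, then $P_\alpha(d,r)\le1$, so that $P_\alpha(d,r)\to1$.
\item If $r<\sqrt2$, then $P_\alpha(d,r)=\Theta(d)$. If in addition $\alpha\ge1$, then
\begin{equation}
\label{eq:rate}
\liminf_{d\to\infty}\frac{P_\alpha(d,r)}{d}\ge\frac12\log\frac{4}{r^2(4-r^2)} .
\end{equation}
\item If $\alpha\ge1$, then $0.207\,d\le P_\alpha(d,1)\le0.402\,d$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ourparagraph{Upper bounds}
By Theorem~\ref{thm:main}, it suffices to bound $\kappa(r)$. Let $x_1,\dots,x_k$, with $k\ge2$, lie in the unit ball and be pairwise more than $r$ apart. Then
\begin{equation}
\label{eq:rankin}
\binom k2r^2<\sum_{i<j}|x_i-x_j|^2\le k\sum_i|x_i|^2\le k^2 .
\end{equation}
For $r>\sqrt2$ this gives $k<r^2/(r^2-2)$, and hence $k\le2$ for $r\ge\sqrt3$. For $r=\sqrt2$, the $x_i$ have pairwise negative inner products, and $\R^d$ contains at most $d+1$ such vectors \cite{Ran}. For every $r$, the balls of radius $r/2$ about the $x_i$ are disjoint, so $k\le(1+2/r)^d$. For $r=1$, the $x_i$ are non-zero and their pairwise angles exceed $60^\circ$. Then $k$ is at most the kissing number of $\R^d$, which is below $2^{0.402d}$ for large $d$ \cite{KL}.

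\ourparagraph{Lower bound for $r<2$}
We use the function $b\cdot x$ again, now with $x$ uniform on $A=B_{2\Delta-\sqrt d}\setminus\{0\}$. Rounding each coordinate in (\ref{eq:half}) moves $o/2$ or $\varphi/2$ by at most $\sqrt d/2$, so that approximation still has distortion at most $\Delta$. Let $\Lambda_z=\{0\}$ for $z$ in $B_{r\Delta}$, and $\Lambda_z=\{1\}$ otherwise. The list can be wrong only if $b=1$ and $O'\in B_{r\Delta}$. By (\ref{eq:spread}), Lemma~\ref{lem:list} applies with $N=2$, $L=1$ and $\varepsilon=|B_{r\Delta}|/|A|$. As $\Delta\to\infty$, we have $\varepsilon\to(r/2)^d$, which tends to $0$ as $d\to\infty$.

\ourparagraph{Lower bound for $r<\sqrt2$}
Let $\XT$ be uniform on $B_\Delta$ and let $O=\XT$. Always releasing $0$ has distortion at most $\Delta$. Fix $s$ in $(0,1)$. Let $\Lambda_z$ be empty for $z$ in $B_{s\Delta}$, and let $\Lambda_z=\{x\in B_\Delta\mid|x-z|\le r\Delta\}$ otherwise. The list can be wrong only if $O'\in B_{s\Delta}$. By (\ref{eq:spread}), we may take $\varepsilon=|B_{s\Delta}|/|B_\Delta|$, which tends to $s^d$.

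To bound the size of the lists, put $\lambda=1-r^2/2$, which lies in $(0,1)$. Every $x$ in $\Lambda_z$ satisfies
\[
|x-\lambda z|^2=(1-\lambda)|x|^2+\lambda|x-z|^2-\lambda(1-\lambda)|z|^2\le\rho(s)^2\Delta^2,
\]
where $\rho(s)^2=1-\lambda+\lambda r^2-\lambda(1-\lambda)s^2$. So we may take $L/N=\rho(s)^d+o(1)$ as $\Delta\to\infty$. For $\beta<1$ with $\beta\le\alpha$, Lemma~\ref{lem:list} gives
\[
P_\alpha(d,r)\ge-\frac1{1-\beta}\log\bigl(\rho(s)^{(1-\beta)d}+s^{\beta d}\bigr)
\ge d\cdot\min\Bigl\{\log\frac1{\rho(s)},\ \frac{\beta}{1-\beta}\log\frac1s\Bigr\}-\frac1{1-\beta}.
\]
We have $\rho(1)^2=r^2(4-r^2)/4<1$, so the minimum is positive when $s$ is near $1$. If $\alpha\ge1$, we divide by $d$ and let $d\to\infty$, then $\beta\to1$, and then $s\to1$. This proves (\ref{eq:rate}). At $r=1$, its right-hand side is $\frac12\log\frac43>0.207$.
\end{proof}

\subsection{Bit Strings}

The same argument locates the threshold for Boolean outputs under Hamming distortion.

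\begin{theorem}
\label{thm:cube}
Fix $\alpha$ in $(0,\infty]$, $0<\delta\le1/2$ and $\gamma>0$, and put $\gamma_0=2\delta(1-\delta)$. Then $\Price_\alpha(\{0,1\}^d;\delta d,\gamma d)$ is at most $\log\frac{\gamma}{\gamma-\gamma_0}$ if $\gamma>\gamma_0$, and is $\Theta(d)$ if $\gamma<\gamma_0$.
\end{theorem}

\begin{proof}
Hamming distance is squared Euclidean distance. A string of weight $w\le\delta d$ has squared distance $w(1-2\delta)+\delta^2d\le\delta(1-\delta)d$ from the point $(\delta,\dots,\delta)$. We may thus apply (\ref{eq:rankin}) with $r^2=2\gamma/\gamma_0$. For $\gamma>\gamma_0$, this gives Johnson's bound $\pack\le\gamma/(\gamma-\gamma_0)$. In all cases $\pack\le2^d$. Theorem~\ref{thm:main} now gives both upper bounds.

Let $\gamma<\gamma_0$ and $\eta=(\gamma_0-\gamma)/3$, so that $0<\eta<\delta$. Let $O=\XT$ be uniform on the $N$ strings of weight $w=\lfloor\delta d\rfloor$. Always releasing $0$ has distortion at most $\delta d$. Let $E$ be the set of strings of weight below $(\delta-\eta)d$. The binary entropy function is strictly increasing on $[0,1/2]$, so $|E|/N\le2^{-\Omega(d)}$.

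A string $z$ outside $E$, of weight $v$, has mean distance from $\XT$ equal to
\[
w+v(1-2w/d)\ge(\gamma_0-\eta)d-1=\gamma d+2\eta d-1 .
\]
The distance is $w+v$ minus twice a hypergeometric variable with $w$ draws. Such a variable exceeds its mean by $\tau>0$ or more with probability at most $\exp(-2\tau^2/w)$ \cite{Hoe}. Hence at most $2^{-\Omega(d)}N$ values of $\XT$ lie within distance $\gamma d$ of $z$. We take these values as $\Lambda_z$, take $\Lambda_z$ empty for $z$ in $E$, and apply (\ref{eq:spread}) and Lemma~\ref{lem:list}.
\end{proof}

\subsection{Comparison with Additive Approximations}

\begin{theorem}
\label{thm:additive}
In Euclidean $\Z^d$, for all $d$ and all $r>0$:
\[
\lim_{\Delta\to\infty}\Price^{\rm add}_\infty(\Z^d;\Delta,r\Delta)=d\log(1+1/r).
\]
\end{theorem}

\begin{proof}
For the upper bound, let $M$ have distortion at most $\Delta$. In Lemma~\ref{lem:dom}, let every $C_y$ add uniform noise from $B_{r\Delta}$. Then $C$ is that same additive channel, and we may take $t=|B_{(1+r)\Delta}|/|B_{r\Delta}|$, which tends to $(1+1/r)^d$.

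For the lower bound, take the simple instance in which $O=\XT$ is uniform on $B_\Delta$. Always releasing $0$ leaves min-entropy $\log|B_\Delta|$. Additive noise with a distribution $\pi$ on $B_{r\Delta}$ leaves $\log|B_\Delta|-\log T$, where
\[
T=\sum_z\max_{x\in B_\Delta}\pi(z-x)=\int_0^\infty|A_\tau+B_\Delta|\,d\tau,\qquad A_\tau=\{\varphi\mid\pi(\varphi)>\tau\}.
\]
Let $A$ be a non-empty subset of $B_{r\Delta}$, let $\Delta>\sqrt d$, and let $Q=[-\frac12,\frac12]^d$. The set $A+B_\Delta+Q$ has volume $|A+B_\Delta|$. It contains the sum of $A+Q$ and the real ball of radius $\Delta-\sqrt d$. The Brunn--Minkowski inequality therefore gives
\[
|A+B_\Delta|^{1/d}\ge|A|^{1/d}+v_d^{1/d}(\Delta-\sqrt d).
\]
Since $|A|\le v_d(r\Delta+\sqrt d)^d$ and $\int_0^\infty|A_\tau|\,d\tau=1$, every $\pi$ satisfies
\[
T\ge\Bigl(1+\frac{\Delta-\sqrt d}{r\Delta+\sqrt d}\Bigr)^d,
\]
and the right-hand side tends to $(1+1/r)^d$.
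\end{proof}

\begin{corollary}
For all large $d$, there are an instance with outputs in $\Z^d$ and a bound $\Delta'$ such that $\omega^{\rm close}_\infty(I,\Delta')\ge\omega^{\rm add}_\infty(I,\Delta')+0.77\,d$.
\end{corollary}

\begin{proof}
Take the instance of the last proof, with $r=\sqrt2$ and $\Delta$ large. Compared with always releasing $0$, Method~\ref{met:convert} loses at most $\log(d+1)$ bits. Every additive noise loses at least $d\log(1+1/\sqrt2)-1$ bits, and $\log(1+1/\sqrt2)>0.771$.
\end{proof}

\section{Discussion and Future Works}
\label{sec:discussion}

Our results quantify the decision in \cite{AH18} to optimise over additive approximations only. For one integer output, this costs less than one bit, by the first part of the proof of Theorem~\ref{thm:additive}. Close approximations have the same worst case as $\Delta\to\infty$. For many outputs, the two classes behave very differently, and recovery of the exact result can be far cheaper than additive noise would suggest.

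Theorem~\ref{thm:exact} is exact for the worst output set, but we have not determined the price on full lattices at every ratio. On $\Z$, our bounds for min-entropy differ by up to a factor of two when $1<r<2$. On $\Z^d$, we have only bounds when $\sqrt2\le r<\sqrt3$, and we do not know the exact exponent when $r<\sqrt2$.

The last of these questions is tied to coding theory. For $1\le r<\sqrt2$, write $r=2\sin(\vartheta/2)$. Points counted by $\kappa(r)$ have pairwise angles above $\vartheta$, and the right-hand side of (\ref{eq:rate}) equals $-\log\sin\vartheta$. By Theorem~\ref{thm:main}, the bound (\ref{eq:rate}) is therefore optimal in this range unless spherical codes can beat the Chabauty--Shannon--Wyner bound by an exponential factor.

Finally, Method~\ref{met:convert} works on the full table of a channel, which can be exponentially large in $d$. It would be useful to achieve similar guarantees with permutations that have small circuits and can be evaluated cheaply inside an SMC protocol.

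\section{Conclusion}
\label{sec:conclusion}

We asked how much privacy is lost when a randomised SMC output must determine the exact output, given the virtual input. The loss is at most the logarithm of a packing number, for all priors and all $(\alpha,g)$-entropies at once, and no smaller bound holds for all output sets in a given normed space. Doubling the distortion always removes the loss. For Euclidean vectors, any factor above $\sqrt2$ makes it independent of the dimension, whereas any smaller factor leaves it linear in the dimension.

\end{document}
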